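# Tight Bit Complexity of Non-Convex Federated Composite Optimization with Sparse and Low-Rank Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated composite optimization (FCO) trains a structured model by adding a non-smooth regularizer to a distributed loss. Existing analyses of compressed non-convex FCO treat the regularizer as an obstacle, and their communication bounds grow linearly with the dimension $p$. We show that the regularizer determines how much compression is possible. Consider $N$ arbitrarily heterogeneous clients, smoothness $L$, initial gap $\Delta$ and accuracy $\varepsilon$, and put $T=L\Delta/\varepsilon^2$. For an $\ell_1$ penalty of weight $\lambda$, the total uplink and downlink cost of finding an $\varepsilon$-stationary point is $\tilde\Theta(N\min\{p,s\}T)$ bits, where $s=L\Delta/\lambda^2$. We prove the corresponding tight bound for the nuclear norm. For every convex regularizer, we give an algorithm whose cost depends on a Gaussian width in place of $p$ and scales as $\varepsilon^{-5}$. The exponent 5 is optimal, already for an $\ell_1$-ball constraint. Penalties and constraints therefore have different communication complexities. The lower bounds hold for all randomized protocols, with unlimited local computation.

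**Index Terms:** Federated composite optimization, non-convex optimization, communication complexity, data heterogeneity.

## I. Introduction

Federated learning lets clients train a common model without pooling their data. Its main cost is communication, and the usual remedy is to compress the messages. Many applications also require a sparse or low-rank model, which leads to federated composite optimization [2].

Qiu et al. [1] combine these two aims in FedCEF, which joins error feedback with decoupled proximal updates. They prove convergence to a neighborhood of stationarity without bounding the heterogeneity. However, their admissible step size shrinks as compression becomes more aggressive, so the theorem gives no saving in total communication. Their downlink is also dense. In their $\ell_1$-regularized experiment, keeping 1% of the uplink entries saves 49% of the traffic.

This leaves a basic question. If the regularizer forces the trained model to be simple, must training still exchange vectors of full dimension? We answer it, up to logarithmic factors, for the two regularizers that motivate [1]. We also determine the worst case over all convex regularizers of a given Gaussian width.

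### A. Related work

**Federated Composite Optimization.** FedNMap [3] converges exactly, with linear speedup, on non-convex composite problems, but it uses dense messages. Gao et al. [4] analyze error feedback for convex composite problems. Acharya et al. [5] obtain communication logarithmic in $p$ for convex $\ell_1$-bounded learning. Grishchenko et al. [6] exploit support identification in the convex case.

**Communication Compression.** Our algorithms reuse the pre-proximal broadcast of [1], the two-round recovery of heavy coordinates from [7], subspace iteration [8], and binary-tree aggregation [9]. The new point is that the regularizer makes these tools accurate enough without any assumption of compressible gradients.

**Lower Bounds.** The bounds for compressed non-convex optimization in [10], [11] build on the chain of Carmon et al. [12]. They concern smooth problems and restrict the algorithm or the compressor. Alistarh and Korhonen [13] prove unrestricted bounds of order $Np$ times a logarithm, using quadratics. Ou and Paudice [14] prove near-optimal query bounds in fixed dimension, which do not bound bits. Hiding a path in a two-party potential goes back to work on potential games [15]. The general XOR lemmas in [16] restrict the number of rounds or lose a square root, so we prove the one we need directly. We know of no earlier tight bit bound for non-convex FCO.

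### B. Contributions

1. We determine the bit complexity for the $\ell_1$ and nuclear-norm penalties (Theorem 1). The optimal algorithm performs the steps of uncompressed proximal SGD up to rounding.
2. We replace the dimension by a Gaussian width for every convex regularizer, and we show that the resulting $\varepsilon^{-5}$ rate cannot be improved in general (Theorem 2).
3. We develop two lower-bound tools: an XOR lemma for planted matches, and a smooth function that chains many communication problems inside a region of small $\ell_1$ radius.

*Notations.* $\|\cdot\|$ is the Euclidean or Frobenius norm, $x_\pm=\max\{\pm x,0\}$, and "$\Lambda$-smooth" means that the gradient is $\Lambda$-Lipschitz. The letters $c,C$ denote absolute constants that may change from line to line. We put $\ell=2+\log(pT)$. A tilde hides powers of $\log(NpT)$, and of $\log(2+W_h)$ when the width $W_h$ appears.

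## II. Problem Formulation

A server and $N\ge2$ clients solve

$$\min_{x\in\mathbb R^p}F(x)=f(x)+h(x),\qquad f=\frac1N\sum_{i=1}^Nf_i,$$

where client $i$ holds the differentiable function $f_i$.

**Assumption 1.** The average $f$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** The regularizer $h$ is closed, convex and known to all parties, and $h\ge h(0)=0$.

**Assumption 3.** Each client can draw independent unbiased stochastic gradients of $f_i$ with variance at most $\sigma^2$.

As in [1], we measure stationarity by the proximal gradient mapping

$$G(x)=L(x-x^+),\qquad x^+=\operatorname{prox}_{h/L}\big(x-\nabla f(x)/L\big).$$

If $\|G(x)\|\le\varepsilon$, the optimality condition for $x^+$ gives

$$\|x^+-x\|\le\varepsilon/L,\qquad \operatorname{dist}(0,\partial F(x^+))\le2\varepsilon. \tag{1}$$

**Definition 1 (Bit Complexity).** In a protocol, the server exchanges bits with the clients over private links and decides who speaks. Randomness is shared, and each client may use its own $f_i$ in any way. $\operatorname{Bits}(h)$ is the least worst-case total number of bits with which the server outputs an $x$ satisfying $\|G(x)\|\le\varepsilon$ with probability at least $2/3$.

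We use the scale-free parameters

$$T=\frac{L\Delta}{\varepsilon^2},\qquad W_h=\sqrt{\frac L\Delta}\;\mathbb E\sup_{h(x)\le\Delta}|\langle\zeta,x\rangle|,\quad \zeta\sim\mathcal N(0,I).$$

For a penalty of weight $\lambda$ we put $s=L\Delta/\lambda^2$. For the constraint $\|x\|_1\le R$ we put $s=LR^2/\Delta$. Throughout, $T\ge1$ and $s\ge1$.

**Remark 1 (Comparison with Existing Assumptions).** We bound neither the heterogeneity, nor the subgradients of $h$, nor the smoothness of the individual losses. We do require that $f$ itself is bounded below, as it is for nonnegative losses. Our algorithms use shared randomness and full participation, and they access $f_i$ only through Assumption 3.

## III. The Proposed Algorithm

Rescale so that $L=\Delta=1$. All parties hold the same iterate $x^t$. Client $i$ computes a mini-batch gradient $g_i^t$, and we write $g^t=\frac1N\sum_ig_i^t$.

### A. Communication-Efficient Uplink and Downlink

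Every uplink message is a rounded linear function of local gradients, reduced modulo a public integer. The server adds the messages and broadcasts the sum. The modulus only has to exceed twice the size of the sum, so large local terms that cancel cost nothing. Every party then applies the proximal operator locally.

We write $\operatorname{Sk}_k(u)$ for the estimate of an average $u$ obtained from $\tilde O(k)$ Gaussian measurements sent in this way.

### B. Lossless Proximal Updates

For the $\ell_1$ penalty, each nonzero entry of a point contributes $\lambda^2$ to the squared norm of every subgradient there. The subgradients produced by proximal steps are bounded along a descent path, so the proximal points are $O(s)$-sparse. A coarse sketch finds a superset of the next support, and a second message fills in the values. For the nuclear norm, rank plays the role of sparsity.

### C. Mechanism of the Control Variate

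A general regularizer has no such threshold. We instead maintain a shared estimate $c^t$ of $g^t$. Steps are clipped to length $\varepsilon$, so the gradient changes by at most $2^j\varepsilon$ in $2^j$ steps. Frequent corrections can then use small sketches.

Set

$$n=\lceil1000T\rceil,\quad J=\lceil\log_2(1/\varepsilon)\rceil,\quad \tau=\frac1{200(J+1)n},\quad k_j=1+\big\lceil (W_h2^j\varepsilon/\tau)^2\big\rceil .$$

> **Algorithm 1.** Start from $x^0=0$, with batch size $B=1+\lceil40n\sigma^2/N\rceil$. For $t=0,\dots,n-1$, compute the $g_i^t$ and apply one of the following options.
>
> *Option I ($\ell_1$ or nuclear-norm penalty).* Compute $x^{t+1}\approx\operatorname{prox}_h(x^t-g^t)$ by Lemma 2.
>
> *Option II (any regularizer).*
> 1. Let $j\le J$ be maximal such that $2^j$ divides $t$.
> 2. If $j=J$, set $c^t=\operatorname{Sk}_{k_J}(g^t)$. Otherwise set $c^t=c^{t-2^j}+\operatorname{Sk}_{k_j}(g^t-g^{t-2^j})$.
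> 3. Set $d^t=\operatorname{prox}_h(x^t-c^t)-x^t$ and $x^{t+1}=x^t+\gamma_td^t$, where $\gamma_t=\min\{1,\varepsilon/\|d^t\|\}$.
>
> Output $x^t$ for a uniformly random $t<n$.

## IV. Theoretical Analysis

### A. Key Lemmas

The first two lemmas implement the algorithm. For a bounded set $\mathcal K$, let $|e|_{\mathcal K}=\sup_{x\in\mathcal K}|\langle e,x\rangle|$.

**Lemma 1 (Sketched Averaging).** Let $u$ be an average of client vectors with $\|u\|\le6$. Let $W=\mathbb E|\zeta|_{\mathcal K}$ and $0<\delta<1/2$. One round with $k\operatorname{polylog}(Npk/\delta)$ bits per link gives all parties a vector $\operatorname{Sk}_k(u)$ such that, with probability at least $1-\delta$,

$$|\operatorname{Sk}_k(u)-u|_{\mathcal K}\le W(\|u\|+\delta)/\sqrt k .$$

**Lemma 2 (Lossless Proximal Step).** Let $x$ be public, let $g$ be an average with $\|g\|\le3$, and let $s=\lambda^{-2}$. Suppose that at most $300s$ entries of $x-g$ (singular values, in the matrix case) exceed $\lambda/4$ in modulus. Then, with probability at least $1-\delta$, all parties can compute a common point within $\delta$ of $\operatorname{prox}_h(x-g)$. Up to powers of $\log(Np(2+\|x\|)/\delta)$, the cost per link is:

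- $\min\{p,s\}$ bits, in two rounds, for $h=\lambda\|\cdot\|_1$;
- $\min\{p_1,s\}p_2$ bits, in logarithmically many rounds, for $h=\lambda\|\cdot\|_*$ on $p_1\times p_2$ matrices with $p_1\le p_2$.

*Proof.* See Appendix A for both lemmas. ∎

The lower bounds start from a game between Alice and Bob. A *block* has $2m$ cells, divided into two halves. In each cell, each player holds a color from a set of size $q=1024m$. A cell is a *match* if the two colors agree. To *plant* a bit, draw all colors independently and uniformly, choose a uniform cell in the half named by the bit, and copy Alice's color to Bob there.

**Lemma 3 (XOR Lemma).** For every $\gamma\in(0,1)$ there are $c_\gamma>0$ and $m_\gamma$ with the following property. Plant $K$ independent uniform bits in $K$ independent blocks, with $m\ge m_\gamma$. Then the output of any protocol with at most $c_\gamma Km/\log m$ bits has correlation at most $\gamma^K$ with their parity.

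*Proof.* See Appendix B. ∎

Approximate stationarity controls only most coordinates, so we protect the planted bits with a code. Given $M,k,m$, let $b=\lceil\log_2(Mkm)\rceil$ and $\mathbb G=\mathbb F_2^b$, and assume $k\ge Cb$. Fix a linear code $\mathcal C\subset\mathbb F_2^k$ and a linear surjection $\Gamma:\mathcal C\to\mathbb G$ such that all nonzero words of $\mathcal C$ and of $(\ker\Gamma)^\perp$ have weight at least $k/32$.

A random choice with $\dim\mathcal C=\lfloor k/2\rfloor$ works. Both spaces are then uniformly distributed subspaces of dimension at most $3k/4$, while at most $2^{0.21k}$ words have smaller weight.

The *sum game* has independent uniform secrets $\kappa_1,\dots,\kappa_M\in\mathbb G$. The inputs consist of two parts.

- For each $t$, the bits of a uniform word $z^t\in\Gamma^{-1}(\kappa_t)$ are planted in $k$ blocks.
- For each interval $I\subset\{1,\dots,M\}$, the players hold *tables for* $\kappa_I=\sum_{t\in I}\kappa_t$. These are maps $\alpha_I,\beta_I:\mathbb G\to\{0,1,2\}$, one per player, uniform subject to agreeing exactly at $\kappa_I$.

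**Lemma 4 (Hardness of the Sum).** There is an absolute constant $m_0$ such that, for $m\ge m_0$, computing $\kappa_1+\dots+\kappa_M$ with probability $0.6$ takes $\Omega(Mkm/\log m)$ bits.

*Proof.* See Appendix C. ∎

We now turn this game into an optimization problem, using the following terms.

- A function is *split* if it is the sum of a part known to Alice and a part known to Bob.
- A split function is *$(\Lambda,D)$-regular* if both parts are $\Lambda$-smooth and bounded by $D$ in modulus. Each part then has gradient norm at most $2\sqrt{\Lambda D}$.
- A public family of sets $(Z_\kappa)_{\kappa\in\mathbb G}$ is *separated* if its members are at mutual distance at least 1.

We also write $[t]=t\bmod 8$.

**Lemma 5 (Relay).** There are absolute constants $C_1$ and $c_1\le1/2$ such that the following holds for every integer $r\ge C_1$ and every $\eta\in(0,1]$. Let $(Z_\kappa)$ be separated in $\mathbb R^d$, and let the players hold tables for $\bar\kappa_t=\kappa_1+\dots+\kappa_t$, $1\le t\le r$. Let $U_0:\mathbb R\to[0,\infty)$ be convex and differentiable, with $U_0=0$ on $[0,r^2]$ and $|U_0'|\ge C_1$ outside $[-r,r^2+r]$.

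Then there are a separated family $(Z'_\kappa)$ and a $(C,Cr^2)$-regular function $V(\theta,y,w)$ of $\theta\in\mathbb R$, $y^0,\dots,y^7\in\mathbb R^{O(b)}$ and $w^0,\dots,w^7\in\mathbb R^d$, with the following properties. Here $\Upsilon(y)=\frac12\sum_i(\|y^i\|-r)_+^2$.

1. $\|\nabla_wV\|\le\eta/2$ everywhere, and $|\partial_\theta V|\le C_1-11$ for $\theta\notin[0,r^2]$.
2. Suppose that $|\partial_\theta V+U_0'|\le10$, that $\|\nabla_y(V+\Upsilon)\|\le c_1\eta$, and that $w^{[t]}\in Z_{\kappa_t}$ whenever $1\le t\le r$ and $|\theta/r-t|\le3$. Then $y\in Z'_{\bar\kappa_r}$.

*Proof.* See Appendix D. ∎

The clock $\theta$ has range $r^2$, which is too long for a small $\ell_1$ ball. The next lemma winds it into a region of radius $\tilde O(r)$.

**Lemma 6 (Coiling the Clock).** Let $V_0(\theta,v)=V_1(\theta,v)+U_0(\theta)$. Assume that $V_1$ is $(\Lambda,Cr^2)$-regular with $\Lambda\ge1$, and that $U_0$ is public and 1-smooth, with $U_0(0)=0$ and $|U_0'|\le C$. Assume also that $\theta\,\partial_\theta V_0\ge0$ for $|\theta|\ge2r^2$. Put $n=\lceil\log_2(4r)\rceil$.

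There are public functions $E_r(z)$, $\theta(z)$ and $\chi(z)\in[0,1]$ on $\mathbb R^{2n+1}$ such that $\tilde V=E_r(z)+\chi(z)V_0(\theta(z),v)$ has the following properties.

1. $\chi V_0$ is $(Cn\Lambda,Cr^2)$-regular and vanishes for $\|z\|\ge Cnr$.
2. $E_r$ is $Cn$-smooth and at most $Cn^2(r^2+\|z\|^2)$. Both $E_r(z)$ and $\langle\nabla E_r(z),z\rangle$ are at least $2r\|z\|-Cn^2r^2$.
3. If $\|\nabla_z\tilde V\|\le1$, then $\chi(z)=1$ and $|\partial_\theta V_0|\le C\|\nabla_z\tilde V\|$.

*Proof.* See Appendix E. ∎

### B. Main Results

Let Assumptions 1–3 hold, and let $C_0$ be a sufficiently large absolute constant.

**Theorem 1 (Sparse and Low-Rank Penalties).** If $\min\{p,s,T\}\ge\ell^{C_0}$, then

$$\operatorname{Bits}(\lambda\|\cdot\|_1)=\tilde\Theta\!\left(N\min\Big\{p,\frac{L\Delta}{\lambda^2}\Big\}\frac{L\Delta}{\varepsilon^2}\right).$$

Under the same condition, on $p_1\times p_2$ matrices with $p_1\le p_2$ and $p=p_1p_2$,

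$$\operatorname{Bits}(\lambda\|\cdot\|_*)=\tilde\Theta\!\left(N\min\Big\{p_1,\frac{L\Delta}{\lambda^2}\Big\}\,p_2\,\frac{L\Delta}{\varepsilon^2}\right).$$

Option I attains the upper bounds for all $s,T\ge1$.

**Theorem 2 (General Regularizers).** For every $h$ with $W_h<\infty$, Option II gives

$$\operatorname{Bits}(h)=\tilde O\big(N(T+W_h^2T^{5/2})\big).$$

This is tight for the indicator function of $\{\|x\|_1\le R\}$. If $p\ge sT^3$ and $T\ge\ell^{C_0}$, its bit complexity is

$$\tilde\Theta(NsT^{5/2})=\tilde\Theta\!\left(\frac{NR^2L^{7/2}\Delta^{3/2}}{\varepsilon^5}\right).$$

*Proof.* See Appendix F for the upper bounds of both theorems, and Appendices G and H for the lower bounds. ∎

**Remark 2 (Interpretation and Scope).**

- **Cost of compression.** Both options use $O(T)$ iterations and $O(T+T\sigma^2/(N\varepsilon^2))$ samples per client, as uncompressed mini-batch proximal SGD does.
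- **Threshold in $\lambda$.** Up to logarithms, an $\ell_1$ penalty helps precisely when $\lambda$ exceeds $\sqrt{L\Delta/p}$. Below this value, no combination of compression and local steps beats dense messages in the worst case.
- **Penalty versus constraint.** For $R=\Delta/\lambda$, the penalty and the constraint have the same set $\{h\le\Delta\}$ and the same $s$. In high dimension, the constraint costs a factor $T^{3/2}$ more.
- **The factor $N$.** The lower bounds obtain this factor from unrestricted heterogeneity. If every $f_i$ must be $L$-smooth, as in [1], we prove the same lower bounds without it. They are then tight for fixed $N$.

## V. Conclusion

We determined the bit complexity of non-convex FCO with $\ell_1$ and nuclear-norm penalties. In both cases the penalty weight sets an effective dimension. For general convex regularizers, Gaussian width can replace dimension, and the optimal worst-case dependence on accuracy is then $\varepsilon^{-5}$. Two questions remain open: the $\ell_1$ ball in intermediate dimensions, and the dependence on $N$ when the clients are individually smooth.

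## Appendix A: Proof of Lemmas 1 and 2

Suppose that a sum of client integers is known to have modulus at most $Q$. The clients send residues modulo $2Q+1$, and these determine the sum. After rounding, a real average bounded by $Q$ can therefore be broadcast to precision $\delta'$ with $O(\log(NQ/\delta'))$ bits per link.

*Lemma 1.* Let $S$ be a fresh shared standard Gaussian matrix with $k'=\lceil Ck\log^2(1/\delta)\rceil$ rows. By rotational invariance,

$$S^\top Su/k'-u\ \overset d=\ (X/k'-1)u+\|u\|\big(\sqrt X/k'\big)\zeta_\perp,$$

where $X\sim\chi^2_{k'}$ and $\zeta_\perp$ is standard Gaussian on $u^\perp$. We have $|v|_{\mathcal K}\le\sqrt{\pi/2}\,W\|v\|$ for all $v$, and $\mathbb E|\zeta_\perp|_{\mathcal K}\le W$ by Jensen's inequality. Gaussian concentration bounds the error by $W\|u\|/\sqrt k$ with probability $1-\delta/2$.

With the same probability, $\|S\|\le\operatorname{poly}(pk/\delta)$. Hence it suffices to average the sketches to inverse-polynomial precision. ∎

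*Lemma 2.* If $300s\ge p$, or $300s\ge p_1$ in the matrix case, average all entries. Assume otherwise.

For the $\ell_1$ norm, apply Lemma 1 with $\mathcal K$ the unit $\ell_1$ ball. With $\tilde O(s)$ bits it gives $\hat g$ such that $\|\hat g-g\|_\infty\le\lambda/4$. The set $\{j:|x_j-\hat g_j|>\lambda/2\}$ has at most $300s$ elements and contains the support of $\operatorname{prox}_h(x-g)$. A second round averages these coordinates.

For the nuclear norm, each client rounds $x-g_i$ to a fine grid. The resulting average $Y$ satisfies $\|Y-(x-g)\|\le\min\{\delta/2,\lambda/4\}$. Thus at most $k=\lfloor300s\rfloor$ of its singular values exceed $\lambda/2$.

Let $S$ be a shared, finely rounded Gaussian $p_1\times k$ matrix. The parties compute $A=(YY^\top)^jS$ and $A^\top Y$ exactly, by $2j+1$ modular sums. Each sum has at most $kp_2$ entries of $\tilde O(j)$ bits. Everyone then knows $PY$, where $P$ is the orthogonal projection onto the range of $A$.

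Let $U$ hold the top $k$ left singular vectors of $Y$. The least singular value of a $k\times k$ Gaussian matrix is below $a/\sqrt k$ with probability $O(a)$ [17]. So $\|S(U^\top S)^{-1}\|\le\operatorname{poly}(p/\delta)$ with probability $1-\delta$. If the $i$th singular value $\sigma_i$ exceeds $\lambda$, then $\sigma_i^{-2j}A(U^\top S)^{-1}e_i$ is within $4^{-j}\operatorname{poly}(p/\delta)$ of $Ue_i$. Consequently $X^*=\operatorname{prox}_h(Y)$ satisfies

$$\|X^*-PX^*\|\le4^{-j}\operatorname{poly}(p/\delta)\,\|Y\|.$$

The point $\operatorname{prox}_h(PY)$ minimizes $\phi(X)=h(X)+\frac12\|X\|^2-\langle Y,X\rangle$ over $\{X=PX\}$. By strong convexity,

$$\tfrac12\|\operatorname{prox}_h(PY)-X^*\|^2\le\phi(PX^*)-\phi(X^*)\le\|Y\|\,\|X^*-PX^*\|.$$

A logarithmic $j$ therefore suffices. ∎

## Appendix B: Proof of Lemma 3

We may assume that the protocol is deterministic and that its output, a sign, is part of the transcript. It then partitions the inputs into at most $2^{n_0}$ rectangles, where $n_0=c_\gamma Km/\log m$.

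**Step 1: A generating polynomial.** Let $n=2Km$ be the number of cells, and let $\mu$ be the uniform measure on colorings $(X,Y)$. Put $\chi_j=q\mathbf 1[X_j=Y_j]-1$. For $\theta\in\mathbb C^n$, let $\nu_\theta$ have density $\prod_j(1+\theta_j\chi_j)$ with respect to $\mu$. When all $\theta_j$ equal $t\in[0,1]$, this is a probability measure, denoted by $\nu_t$.

For a cell $j$ of block $i$, set $\theta_j=\pm u_i/(2m)$, with the sign given by its half. A planted block has density $1+\frac1m\sum_j\chi_j$, where the sum runs over the chosen half. The correlation is therefore the coefficient of $u_1\cdots u_K$ in the polynomial $\int\text{output}\;d\nu_\theta$.

Put $\varrho=3/\gamma$. By Cauchy's estimate, it suffices to bound this integral by $3^K$ when all $|u_i|=\varrho$. In that case all $|\theta_j|$ equal $t=\varrho/(2m)$, which is at most $1/8$ for large $m$.

**Step 2: Decomposition.** We use the density-restoring partition of [18], with $\delta=1/(4\varrho)$. Take one side of a rectangle and repeat the following while its remaining part has uniform measure at least $2^{-2n_0}$. Choose a maximal set $I$ of cells for which some value of $X_I$ has conditional probability at least $((1+\delta)/q)^{|I|}$ in the remaining part. Then remove the piece $A$ on which $X_I$ takes this value.

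By maximality, a uniform $X\in A$ satisfies

$$\Pr[X_S=x_S]\le((1+\delta)/q)^{|S|}\quad\text{whenever }S\cap I=\emptyset. \tag{2}$$

The measure of $A$ lies between $2^{-2n_0}((1+\delta)/q)^{|I|}$ and $q^{-|I|}$. Hence $|I|\le Cn_0/\delta$, and the measure is at least $\exp(-Cn_0\log q/\delta)$.

Decompose both sides of all rectangles in this way. The leftover inputs have measure at most $2^{1-n_0}$. By Cauchy–Schwarz, they contribute at most

$$\big(2^{1-n_0}(1+t^2q)^n\big)^{1/2}\le\big(2^{1-n_0}e^{512\varrho^2K}\big)^{1/2}\le1,$$

provided that $m_\gamma$ is large in terms of $c_\gamma$ and $\varrho$.

**Step 3: An upper bound on each piece.** Let $\mathcal R=A\times B$ be a product of pieces, with fixed sets $I_A$ and $I_B$. Let $\mathcal J\subset I_A\cap I_B$ be the set of cells whose fixed colors agree. We claim that

$$|\nu_\theta(\mathcal R)|\le\mu(\mathcal R)\,(1-t+tq)^{|\mathcal J|}\,e^{3t|I_A\cup I_B|+\delta tn}. \tag{3}$$

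A cell in $\mathcal J$ contributes a factor of modulus at most $(1+2t)(1-t+tq)$. Any other cell in $I_A\cap I_B$ contributes at most $1+t$.

On cells fixed by exactly one player, expand the factors $(1-\theta_j)+\theta_jq\mathbf 1[X_j=Y_j]$. Let $S_1\subset I_B\setminus I_A$ and $S_2\subset I_A\setminus I_B$ be the cells where the second summand is chosen. Let $\mathcal F$ be the set of cells fixed by neither player, and define

$$a(x_{\mathcal F})=q^{|\mathcal F|+|S_1|}\Pr_{X\in A}[X_{\mathcal F}=x_{\mathcal F},\ X_{S_1}=Y_{S_1}].$$

Define $a'$ symmetrically from $B$ and $S_2$. Apart from its coefficient, the corresponding term of $\nu_\theta(\mathcal R)/\mu(\mathcal R)$ is

$$\sum_{S\subset\mathcal F}\Big(\prod_{j\in S}\theta_j\Big)\langle a^{=S},a'^{=S}\rangle, \tag{4}$$

where $a=\sum_Sa^{=S}$ is the orthogonal Efron–Stein decomposition.

Let $S'$ contain each cell of $\mathcal F$ independently with probability $t$. By (2), we have $0\le\mathbb E[a\mid x_{S'}]\le(1+\delta)^{|S'|+|S_1|}$ and $\mathbb Ea\le(1+\delta)^{|S_1|}$. Hence

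$$\sum_St^{|S|}\|a^{=S}\|_2^2=\mathbb E_{S'}\big\|\mathbb E[a\mid x_{S'}]\big\|_2^2\le e^{\delta tn}(1+\delta)^{2|S_1|}.$$

By Cauchy–Schwarz, (4) has modulus at most $e^{\delta tn}(1+\delta)^{|S_1|+|S_2|}$. Summing over $S_1$ and $S_2$ costs a factor of at most $1+3t$ per cell. This proves (3).

**Step 4: A lower bound on each piece.** We need a form of reverse hypercontractivity (compare [19]), which we prove here. For nonnegative $a,a'$ on a probability space and $\pi=1/(1+4t)$,

$$(1-t)\,\mathbb Ea\,\mathbb Ea'+t\,\mathbb E[aa']\ge\|a\|_\pi\|a'\|_\pi. \tag{5}$$

Normalize $\mathbb Ea=\mathbb Ea'=1$, and put $\alpha=1-(\mathbb E\sqrt a)^2$ and $\alpha'=1-(\mathbb E\sqrt{a'})^2$. Hölder's inequality between the exponents $1/2$ and $1$ bounds the right side of (5) by $e^{-4t(\alpha+\alpha')}$. The triangle inequality for angles in $L_2$ gives $1-(\mathbb E\sqrt{aa'})^2\le2(\alpha+\alpha')$. So the left side is at least $1-2t(\alpha+\alpha')\ge e^{-4t(\alpha+\alpha')}$.

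Applying (5) one coordinate at a time gives $\nu_t(\mathcal R')\ge\mu(\mathcal R')^{1+4t}$ for every rectangle $\mathcal R'$. Using this on the cells outside $\mathcal J$, we obtain

$$\nu_t(\mathcal R)\ge(1-t+tq)^{|\mathcal J|}\mu(\mathcal R)^{1+4t}.$$

Together with (3) and Step 2, this yields, for small $c_\gamma$,

$$|\nu_\theta(\mathcal R)|\le\nu_t(\mathcal R)\exp\big(Ctn_0\log q/\delta+K/4\big)\le2^K\nu_t(\mathcal R).$$

The pieces are disjoint, so the integral is at most $2^K+1\le3^K$. ∎

## Appendix C: Proof of Lemma 4

Consider a *modified game*. Draw a uniform $e\in\mathbb G\setminus\{0\}$, and let each pair of tables agree exactly at $\kappa_I$ and $\kappa_I+e$. This device is adapted from the sensitivity arguments of [20].

**The modified game is hard.** Condition on $e$ and on the cosets $\kappa_t+\{0,e\}$. Choose a linear functional $\phi$ on $\mathbb G$ with $\phi(e)=1$. The bits $\phi(\kappa_t)$ are independent and uniform. The tables are now independent of $z=(z^1,\dots,z^M)$ and of the blocks, so we fix them.

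For any $z\in\mathbb F_2^{Mk}$, let $P(z)$ be the mean of $(-1)^{\phi(\text{output})}$ when $z$ is planted. The correlation with $\phi(\sum_t\kappa_t)$ is

$$\sum_{S=(S_1,\dots,S_M)}\hat P(S)\prod_t\mathbb E\,(-1)^{\langle S_t,z^t\rangle+\phi(\kappa_t)}.$$

A factor vanishes unless $S_t$ is a nonzero word of $(\ker\Gamma)^\perp$. Thus only sets with $|S|\ge Mk/32$ contribute.

If the blocks outside $S$ are sampled publicly, $\hat P(S)$ becomes a correlation of the kind bounded in Lemma 3. Take $\gamma=2^{-64}$. For a protocol with at most $cMkm/\log m$ bits, the sum is then at most $2^{Mk}2^{-2Mk}\le0.1$. Such a protocol wins the modified game with probability at most $0.55$.

**The two games are hard to distinguish.** We use Razborov's theorem [21]: deciding with bounded error whether two subsets of an $n$-element set are disjoint or share exactly one element takes $\Omega(n)$ bits.

Take such an instance on $\mathbb G\setminus\{0\}$, and permute the universe at random. Sample the secrets and the blocks publicly. At position $\kappa_I+e$ of table $I$, Alice writes 0 if $e$ is in her set and 1 otherwise. Bob writes 0 if $e$ is in his set and 2 otherwise. Both write 0 at $\kappa_I$. Finally, they apply an independent shared random permutation of the three colors at each position.

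Disjoint sets produce the original game, and intersecting sets produce the modified game. The players know the correct sum. A constant number of repetitions distinguishes the success probabilities $0.6$ and $0.55$. Hence the protocol needs $\Omega(2^b)=\Omega(Mkm)$ bits. ∎

## Appendix D: Proof of Lemma 5

When $\theta/r$ is near $t$, the register $y^{[t]}$ will be either empty or loaded with $\bar\kappa_t$. Small forces make consecutive registers agree. The clock is pushed forward if they are loaded, and backward if they are empty.

**Step 1: One register.** Choose unit vectors $u(\kappa,c)\in\mathbb R^{O(b)}$, indexed by $\mathbb G\times\{0,1,2\}$, with pairwise inner products at most $1/2$. The spherical caps $\{\omega:\langle\omega,u(\kappa,c)\rangle\ge0.9\}$ are disjoint.

From the tables $\alpha_t,\beta_t$ for $\bar\kappa_t$, define $u_t^A(\kappa)=u(\kappa,\alpha_t(\kappa))$ and $u_t^B(\kappa)=u(\kappa,\beta_t(\kappa))$. These two families share exactly one vector, $u_t=u_t^A(\bar\kappa_t)$.

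Fix three smooth nondecreasing functions with values in $[0,1]$:

- $\varphi_1$ vanishes below $0.9$, and satisfies $\varphi_1(0.93)\le1/2$, $\varphi_1(0.96)\ge7/8$ and $\varphi_1'\ge1$ on $[0.93,0.96]$;
- $\varphi_2$ is 0 below $0.93$ and 1 above $0.96$;
- $\operatorname{st}$ is 0 below 0 and 1 above 1.

For $v=\varrho\omega$ with $\varrho=\|v\|$, put

$$H_{t,i}(\omega)=3-2\sum_\kappa\big[\varphi_i(\langle\omega,u_t^A(\kappa)\rangle)+\varphi_i(\langle\omega,u_t^B(\kappa)\rangle)\big],$$

$$a_1(\varrho)=\int_0^\varrho\min\{1,(x-1)_+,(2r+1-x)_+\}\,dx,\qquad a_2(\varrho)=\operatorname{st}(4\varrho/r-1).$$

Let $P_t=a_1H_{t,1}$ and $Q_t=a_2H_{t,2}$. For any $\mu\ge0$, let $\Phi=P_t+\mu Q_t+\frac12(\varrho-r)_+^2$.

Fix a small absolute $\delta>0$. Call $v$ *empty* if $\varrho<1+\delta$. Call it *loaded* if $\varrho\ge r$ and $\langle\omega,u_t\rangle\ge0.96$. We claim:

- (a) If $v$ is neither empty nor loaded, then $\|\nabla\Phi\|\ge c\delta^2$.
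- (b) If $v$ is empty and $\gamma>0$, then $\|\nabla\Phi-\gamma u_t\|\ge c\gamma$.

There are three cases.

*Case $\langle\omega,u_t\rangle\le0.93$.* Here $H_{t,1},H_{t,2}\ge1$. If $v$ is not empty, the radial derivative is at least $a_1'+(\varrho-r)_+\ge\delta$. If $v$ is empty, then $a_1\le\delta a_1'$, so $\nabla\Phi$ is zero or within angle $C\delta$ of $\omega$. The angle between $\omega$ and $u_t$ exceeds $21^\circ$, which gives (b).

*Case $0.93<\langle\omega,u_t\rangle<0.96$.* Put $u_\perp=u_t-\langle\omega,u_t\rangle\omega$, so that $\|u_\perp\|\ge0.28$. The tangential gradient is

$$-\frac4\varrho\,(a_1\varphi_1'+\mu a_2\varphi_2')\,u_\perp .$$

Its direction gives (b). Its size gives (a) for $1+\delta\le\varrho\le3r$. For $\varrho>3r$, the radial derivative equals $\varrho-r$.

*Case $\langle\omega,u_t\rangle\ge0.96$.* Here $H_{t,1}\le-1/2$ and $H_{t,2}=-1$. For $1+\delta\le\varrho<r$, the radial derivative is at most $-\delta/2$. For empty $v$, we have $\langle\nabla\Phi,u_t\rangle\le0$.

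**Step 2: Links.** We use Lasry–Lions regularization [22]: a bounded 1-Lipschitz function on a Hilbert space is uniformly within $1/10$ of a 1-Lipschitz, $C$-smooth function. Apply this to $\min\{1,\operatorname{dist}(\cdot,Z_\kappa)\}$ and compose with a step function. We obtain $C$-smooth functions $\chi_\kappa$ with values in $[0,1]$ and disjoint supports, such that $\chi_\kappa=1$ on $Z_\kappa$.

Define $D_\kappa(v)=a_2(\varrho)\sum_c\varphi_2(\langle\omega,u(\kappa,c)\rangle)$. It vanishes near every empty point, and it equals $\mathbf 1[\kappa=\bar\kappa_t]$ at a point loaded for index $t$. Let $\iota(v)=\operatorname{st}(3-\|v\|)\,v$. Alice knows the function

$$\Xi_t=\sum_{\kappa,\kappa'}\chi_{\kappa'}(w^{[t]})\Big[D_\kappa(y^{[t-1]})\langle u_t^A(\kappa+\kappa'),\iota(y^{[t]})\rangle+D_\kappa(y^{[t]})\langle u_{t-1}^A(\kappa+\kappa'),\iota(y^{[t-1]})\rangle\Big].$$

Index 0 is regarded as permanently loaded with $\bar\kappa_0=0$. Accordingly, we set $Q_0\equiv-1$. In $\Xi_1$ we replace $D_\kappa(y^{[0]})$ by $\mathbf 1[\kappa=0]$ and omit the second summand.

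**Step 3: The function.** Put $\vartheta=\theta/r$, and fix the following public functions.

- $\psi$ is smooth with values in $[0,1]$, equals 1 on $[-3,3]$, vanishes outside $(-4,4)$, and satisfies $|\psi'|\le2$.
- $\pi_t(\vartheta)=\operatorname{st}(\vartheta-t+1)-\operatorname{st}(\vartheta-t)$ for $0\le t\le r$. The first term is replaced by 1 when $t=0$, and the second by 0 when $t=r$. These functions sum to 1.
- $\varsigma$ is 1-smooth and bounded by $Cr^2$, with $0\le\varsigma'\le1$ and $\varsigma(\theta)=\theta$ on $[-r,r^2+r]$.

With $\gamma=c\eta$ and a constant $C_*$ chosen below, set

$$V=\sum_{t=1}^r\psi(\vartheta-t)P_t(y^{[t]})-\gamma\sum_{t=1}^r\psi\big(3(\vartheta-t)\big)\Xi_t+C_*\varsigma(\theta)\Big(1+2\sum_{t=0}^r\pi_t(\vartheta)Q_t(y^{[t]})\Big).$$

Only $O(1)$ indices $t$ are active at any point, and the terms indexed by keys have disjoint supports. Each part of $P_t$ is $O(r)$, with bounded and $C$-Lipschitz gradient. The derivatives of order $j\le2$ of each part of $\pi_tQ_t$ are $O(r^{-j})$. Hence $V$ is $(C,Cr^2)$-regular.

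The second sum has gradient $O(\gamma)$, so $\|\nabla_wV\|\le\eta/2$. The first two sums contribute at most an absolute constant $C'$ to $|\partial_\theta V|$. Take $C_*=C'+11$. Outside $[0,r^2]$ all $\pi_t'$ vanish, so property 1 holds with $C_1=C'+7C_*+11$.

**Step 4: Stationary points.** Assume the hypotheses of property 2. Property 1 forces $\vartheta\in[-1,r+1]$.

Let $1\le t\le r$ and $|\vartheta-t|\le3$. The gradient of $V+\Upsilon$ in $y^{[t]}$ is $\nabla\Phi+O(\gamma)$, with $\mu=2C_*\varsigma\pi_t\ge0$. By (a), index $t$ is empty or loaded.

Suppose that it is empty. Every active link involves only indices within distance 3 of $\vartheta$, so it reads the correct secret and a neighbor that is empty or loaded. Each such link therefore adds a nonnegative multiple of $-u_t$ to the gradient in $y^{[t]}$. A link of weight 1 to a loaded neighbor adds $-\gamma u_t$. By (b), this cannot happen if $c_1$ is small.

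Hence, for $\vartheta\in[t-1,t]$, the indices $t-1$ and $t$ are both empty or both loaded. It follows that $\sum_t\pi_t'Q_t=0$. Thus $\partial_\theta V\ge11$ in the empty case, and $\partial_\theta V\le-11$ in the loaded case. This rules out $\theta\in[0,r^2]$.

For $\theta<0$, we have $\partial_\theta V\le-11$ and $U_0'\le0$, which is also impossible. So $\theta>r^2$, where $U_0'\ge0$, and index $r$ must be loaded. The sets

$$Z'_\kappa=\Big\{y:\ \|y^{[r]}\|\ge r,\ \max_c\,\langle y^{[r]},u(\kappa,c)\rangle\ge0.96\|y^{[r]}\|\Big\}$$

are separated, and $y\in Z'_{\bar\kappa_r}$. ∎

## Appendix E: Proof of Lemma 6

The construction is an angle-doubling version of Nesterov's Chebyshev–Rosenbrock function (see [23]). Identify $\mathbb R^{2n+1}$ with $\mathbb R\times\mathbb C^n$.

Choose a smooth function $a$ with $0\le a'\le2$ and $0\le a(\varrho)\le\varrho$. We require that it vanishes near 0, equals $\varrho$ on $[1/2,2]$, and is constant for large $\varrho$. The map $S(u)=a(|u|)u^2/|u|^2$ is then 2-Lipschitz on $\mathbb C$. Define

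$$e_1=z_1-\exp(2\mathrm iz_0),\qquad e_j=z_j-S(z_{j-1})\quad(2\le j\le n),$$

$$E(z)=\operatorname{dist}(z_0,[-1,1])^2+\sum_{j=1}^n\Big(\sqrt{1+|e_j|^2}-1\Big).$$

The function $E$ is $C$-smooth. Since $S(u)$ and $DS(u)u$ are bounded, both $E(z)$ and $\langle\nabla E(z),z\rangle$ are at least $\|z\|-Cn$.

On the set $\{100nE<2\}$ we have $\sum_j|e_j|\le1/4$, and hence $|z_j|\in[3/4,5/4]$ for $j\ge1$. On this set define

$$\Theta_0=z_0,\qquad \Theta_j=2\Theta_{j-1}+\operatorname{Arg}\frac{z_j}{z_j-e_j},\qquad \Theta=\Theta_n .$$

The function $\Theta$ is a continuous branch of $\arg z_n$, so its first two derivatives are bounded. Moreover $|\Theta-2^nz_0|\le2^n/4$, so $|\Theta|\le12r$.

Take $K=Cn$ with $C$ large. Evaluating $E$ and $\Theta$ at $z/r$, set

$$E_r=Kr^2E,\qquad \theta=r\Theta,\qquad \chi=\operatorname{st}(3-200nE).$$

The value of $\theta$ outside the support of $\chi$ is irrelevant. Properties 1 and 2 follow from the bounds above and the chain rule, using $\|\nabla E\|^2\le CE$. Also,

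$$\nabla_z\tilde V=Ar\,\nabla E+\chi\,\partial_\theta V_0\,\nabla\Theta \tag{6}$$

for a scalar $A\ge K/2$.

On the support of $\chi$, consider the vector field with components $2^{-n}$ and $\mathrm i2^{j-n}z_j$, in the variables of $E$. It has bounded norm, preserves every $|e_j|$, and increases $\Theta$ at unit rate. Pair it with (6).

The first term vanishes unless $|z_0|>1$. In that case $|\theta|\ge3r^2$, and $\theta$ has the sign of $z_0$, so the two terms cannot have opposite signs. In all cases,

$$|\chi\,\partial_\theta V_0|\le C\|\nabla_z\tilde V\|.$$

This inequality is trivial where $\chi=0$.

Now assume $\|\nabla_z\tilde V\|\le1$. Then (6) gives $\|\nabla E\|\le C/(Kr)$. Put $p_j=e_j/\sqrt{1+|e_j|^2}$ and $p_{n+1}=0$. Since $\nabla_{z_j}E=p_j-DS(z_j)^\top p_{j+1}$, backward induction gives

$$|p_j|\le2^{n-j+1}\|\nabla E\|\le C2^{-j}/K .$$

The derivative in $z_0$ then gives $\operatorname{dist}(z_0,[-1,1])\le C/K$. So $E\le C/K^2<1/(100n)$, and $\chi=1$. ∎

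## Appendix F: Proof of the Upper Bounds

Take $L=\Delta=1$, and let $\xi^t=g^t-\nabla f(x^t)$. By Markov's inequality, $\sum_t\|\xi^t\|^2\le1/4$ with probability at least $0.9$. Run Lemmas 1 and 2 with $\delta=1/(100n(3+\sqrt p))$. With probability at least $0.99$, every call whose hypotheses hold succeeds. We work on these two events.

We show by induction that there are $\omega_t\ge0$, with sum at most $3/4$, such that

$$F(x^{t+1})\le F(x^t)-\tfrac{\gamma_t}4\|d^t\|^2+\|\xi^t\|^2+\omega_t,\qquad \|G(x^t)\|\le\|d^t\|+\|\xi^t\|+\sqrt{\omega_t}. \tag{7}$$

If (7) holds before time $t$, then $F(x^t)-\inf f\le2$. Consequently $h(x^t)\le2$, $\|\nabla f(x^t)\|\le2$ and $\|g^t\|\le3$. For both options we use smoothness together with the proximal inequality

$$\langle c,d\rangle+h(x+d)-h(x)\le-\|d\|^2,\qquad d=\operatorname{prox}_h(x-c)-x. \tag{8}$$

**Option I.** Put $\bar x^t=\operatorname{prox}_h(x^t-g^t)$, $d^t=\bar x^t-x^t$ and $\gamma_t=1$. Replacing $\bar x^t$ by $x^{t+1}$ raises $F$ by at most $\delta(3+\sqrt p)$. So (8) gives (7) with $\omega_t=1/(100n)$. In particular, $\|d^t\|\le3$.

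The subgradient $-(d^t+g^t)\in\partial h(\bar x^t)$ has norm at most 6. Hence $\bar x^t$ has sparsity, or rank, at most $36s$. The next input $x^{t+1}-g^{t+1}$ is within distance 4 of $\bar x^t$. At most $36s+256s$ of its entries, or singular values, therefore exceed $\lambda/4$. The same holds at $t=0$. Finally $\|x^t\|\le4n$, so Lemma 2 applies at every step and gives the stated cost.

**Option II.** Let $\mathcal K=\{h\le1\}$ and $e^t=c^t-g^t$. A sketch of level $j$ at time $t$ has input norm at most $2^{j+1}\varepsilon+\|\xi^t\|+\|\xi^{t-2^j}\|$, where the last term is absent if $j=J$. Its error in $|\cdot|_{\mathcal K}$ is at most

$$3\tau+\frac{\tau\,(\|\xi^t\|+\|\xi^{t-2^j}\|)}{2^j\varepsilon}.$$

This sketch enters at most $2^j$ estimates, and each estimate contains at most one sketch per level. Since $\sum_t\|\xi^t\|\le\sqrt n/2$, the errors up to the current time satisfy

$$\sum_t|e^t|_{\mathcal K}\le(J+1)\tau\big(3n+\sqrt n/\varepsilon\big)\le1/50 .$$

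Convexity of $h$ gives $|\langle e,x\rangle|\le|e|_{\mathcal K}\max\{1,h(x)\}$. With (8), this shows that $h\le13$ at both $x^t+d^t$ and $\bar x^t=\operatorname{prox}_h(x^t-g^t)$.

Put $\omega_t=26|e^t|_{\mathcal K}$. Then $|\langle e^t,d^t\rangle|\le\omega_t$. Firm nonexpansiveness of the proximal map gives $\|x^t+d^t-\bar x^t\|^2\le\omega_t$. Now (7) follows from (8) and the convexity of $h$. The cost per link is

$$\tilde O\Big(\sum_{j\le J}(n2^{-j}+1)k_j\Big)=\tilde O\big(T+W_h^2T^{5/2}\big).$$

**The output.** Summing (7) gives $\sum_t(\gamma_t\|d^t\|^2+\|\xi^t\|^2+\omega_t)\le9$. Each iteration with $\|G(x^t)\|>\varepsilon$ contributes at least $\varepsilon^2/9$ to this sum. There are at most $0.081n$ such iterations, so the success probability exceeds $2/3$. ∎

## Appendix G: Proof of the Lower Bounds in Theorem 1

Call an input of the sum game *typical* if, for every $t$, the $k$ blocks for $\kappa_t$ contain at most $k/128$ unplanted matches. The expected number is at most $k/512$, and $k\ge Cb$. By the Chernoff and union bounds, an input is typical with probability at least $0.99$.

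We will construct a split loss $f=f^A+f^B$ that always satisfies Assumption 1. On typical inputs, every $x$ with $\|G(x)\|\le\varepsilon$ will reveal $\sum_t\kappa_t$.

**Step 1: From two players to $N$ clients.** We first show that such a loss gives

$$\operatorname{Bits}(h)=\Omega(NMkm/\log m). \tag{9}$$

The argument is a symmetrization in the style of [24]. All possible $f^A$ and $f^B$ span a finite-dimensional space $\mathcal V$. Let $(\zeta_1,\dots,\zeta_N)$ be an isotropic Gaussian vector in the zero-sum subspace of $\mathcal V^N$, and put $f_j=f+\zeta_j$. Under this distribution, some link $i$ carries at most $\operatorname{Bits}(h)/N$ bits in expectation.

Fix $i'\ne i$, and consider instead

$$f_i=Nf^A+\zeta_i,\qquad f_{i'}=Nf^B+\zeta_{i'},\qquad f_j=\zeta_j\ \text{ otherwise}.$$

Given the game inputs, this shifts the Gaussian by a bounded zero-sum vector. If the variance was chosen large enough, the two distributions are within total variation $0.01$, for every $i$.

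Alice simulates client $i$, and Bob simulates all other parties. They stop after $100\operatorname{Bits}(h)/N$ bits. They win with probability at least $2/3-0.03>0.6$, so Lemma 4 gives (9).

For individually smooth clients, divide the clients into two nearly equal groups, holding multiples of $f^A$ and $f^B$ with factors at most 3. This gives (9) without the factor $N$, as stated in Remark 2.

**Step 2: Encoding one secret.** Let $\mathbf a_t,\mathbf b_t\in\{0,1\}^{2kmq}$ indicate the (cell, color) pairs of the two players in the blocks for $\kappa_t$. Put $\tau=50/\sqrt k$ and $\rho=\|\tau\mathbf a_t\|=\sqrt{5000m}$.

Let $\operatorname{sat}$ equal the identity on $[-4\rho^2,4\rho^2]$, with $|\operatorname{sat}|\le8\rho^2$, $0\le\operatorname{sat}'\le1$ and $|\operatorname{sat}''|\le C/\rho^2$. Then

$$g_t(w)=-\operatorname{sat}(\tau\langle\mathbf a_t,w\rangle)-\operatorname{sat}(\tau\langle\mathbf b_t,w\rangle)$$

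is $(C,8\rho^2)$-regular.

Let $Y_\kappa$ consist of the vectors $\tau\mathbf 1_{\mathcal M}$ of the following form. For some $z\in\Gamma^{-1}(\kappa)$, the set $\mathcal M$ has one coordinate in half $z_i$ of each block $i$, and at most $k/128$ further coordinates. By the distance of $\mathcal C$, the sets $Y_\kappa$ are at mutual distance at least $\tau\sqrt{3k/64}>10$.

The entrywise map $\mathcal T(w)=\min\{\tau,(3w-\tau)_+\}$ is 3-Lipschitz. Hence the family

$$Z_\kappa=\{w:\operatorname{dist}(\mathcal T(w),Y_\kappa)\le3\}$$

is separated.

**Step 3: Nesting.** A *solver* for $\kappa$ with tolerance $\eta$ is a sum $g+U$, with $g$ split and $U$ public and convex, together with a separated family. We require that every point with $\operatorname{dist}(0,\partial(g+U))\le\eta$ lies in the member indexed by $\kappa$.

Take $m=m_0$ and $U(w)=\frac12\|w\|^2+\mu\|w_-\|_1$, for any $\mu\ge0$. On typical inputs, $g_t+U$ is a solver for $\kappa_t$ with tolerance 1. Indeed, pairing a subgradient of norm at most 1 with $w$ gives $\|w\|\le2\rho+1$, so the saturation is inactive. Strong convexity then gives $\|w-\tau(\mathbf a_t+\mathbf b_t)\|\le1$. Therefore $w\in Z_{\kappa_t}+\tau\mathbf 1$.

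Next, take solvers $g_{I_t}+U$ for $r$ consecutive intervals $I_t$. Suppose that they have tolerance $\eta$, a common separated family, and $(\Lambda,r)$-regular split parts. Apply Lemma 5 to the secrets $\kappa_{I_t}$, and set

$$V_1=V+\sum_{t=1}^r\psi(\theta/r-t)\,g_{I_t}(w^{[t]}),\qquad U_1=U_0(\theta)+\Upsilon(y)+\sum_{i=0}^7U(w^i), \tag{10}$$

where $U_0=\frac12\operatorname{dist}(\cdot,[0,r^2])^2$.

Consider a point where $V_1+U_1$ has a subgradient of norm at most $c_1\eta$. Each inner solver with $|\theta/r-t|\le3$ has residual at most $c_1\eta+\eta/2\le\eta$. The sum in $V_1$ changes $\partial_\theta$ by at most 8. By Lemma 5, $V_1+U_1$ is thus a solver for the union of the intervals, with tolerance $c_1\eta$. Its split part is $(C_2\Lambda,C_2r^2)$-regular for an absolute $C_2$. The dimension grows from $d$ to $8d+O(b)$.

Start from $r_0=r\le\sqrt T$, and define $r_{j+1}=\lfloor\sqrt{r_j/C_2}\rfloor$ for as long as this is at least $\max\{C_1,8\rho^2\}$. There are $O(\log\log r)$ levels, and the last $r_j$ is $O(1)$. Apply (10) from the last level up to the first. Since $r_{j+1}^2\ge r_j/(4C_2)$, the number of secrets is

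$$M=\prod_jr_j\ge r^2/\ell^C .$$

At the top level, clip $U_0'$ to $[-C_1,C_1]$ and apply Lemma 6 to $V_1+U_0$. Let $\Psi(\xi,w)$ be the resulting objective without the terms $\mu\|w_-\|_1$. Here $w$ now collects all the vectors of Step 2, and $\xi$ collects the other coordinates.

For $k\le p$, we have $\dim\xi\le\ell^C$ and $\dim w\le\ell^Ck$, and both parts of $\Psi$ are $\ell^C$-smooth. The function $\Psi$ is the sum of $E_r$, $\chi V_0$, $\frac12\|w\|^2$, and half the squared distance from the remaining coordinates to a convex set within distance $\ell^Cr$ of the origin. Lemma 6 therefore gives

$$\min\Big\{\Psi-\tfrac12\|w\|^2,\ \langle\nabla_\xi\Psi,\xi\rangle\Big\}\ge2r\|\xi\|-\ell^Cr^2,\qquad \Psi(\xi,0)\le\ell^C(r^2+\|\xi\|^2). \tag{11}$$

By property 3 of that lemma and the argument following (10), on typical inputs and for every $\mu\ge0$,

$$\operatorname{dist}\big(0,\partial(\Psi+\mu\|w_-\|_1)\big)\le\ell^{-C}\ \Longrightarrow\ \text{the top-level } y \text{ lies in } Z'_{\kappa_1+\dots+\kappa_M}. \tag{12}$$

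Any point at distance less than $1/2$ from such a point also determines the sum.

**Step 4: Choice of scale.** Rescaling the variable and the objective preserves $T$ and $s$. We may therefore take $L$ to be a sufficiently large power of $\ell$, and then $\varepsilon$ a sufficiently small negative power. This fixes $\Delta=T\varepsilon^2/L$ and $\lambda^2=T\varepsilon^2/s$.

Next take $r=\lfloor\sqrt T/\ell^{C_3}\rfloor$. We choose $C_3$ so large that $\Delta$ exceeds the gaps, of the form $\ell^Cr^2$, obtained below. The constant $C_0$ is chosen last. It ensures that $r$ is large and that $k\ge Cb$.

**Step 5: The $\ell_1$ penalty.** Choose $k=\lfloor\min\{p,s\}/\ell^C\rfloor$ so that $d=\dim(\xi,w)$ satisfies $d\le p$ and $\lambda^2d\le r^2$. Write $x=(x',w,x'')$ and $\xi=x'-a\mathbf 1$, where $a=\ell^Cr$ is sufficiently large. Define

$$f(x)=\Psi(\xi,w)-\lambda\langle\mathbf 1,(x',w)\rangle .$$

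The linear term has gradient norm at most $r$. So (11) gives $f(0)-\inf f\le\ell^Cr^2$. Moreover,

$$F=\Psi+2\lambda\|x'_-\|_1+2\lambda\|w_-\|_1+\lambda\|x''\|_1 .$$

Suppose that $\operatorname{dist}(0,\partial F)\le2\varepsilon$. Every subgradient of $\|x'_-\|_1$ has nonnegative inner product with $\xi$. Hence (11) gives $\|\xi\|<a$, so $x'>0$ and this term is inactive. Now (12) applies with $\mu=2\lambda$.

By (1), every valid output determines the sum. Thus (9) gives $\tilde\Omega(N\min\{p,s\}T)$.

**Step 6: The nuclear norm.** Put $j=\lfloor\min\{p_1,p_2/2,r^2/\lambda^2\}\rfloor$, so that $j\ge\min\{p_1,s\}/\ell^C$. Write the first $j$ rows of $X$ as $X'=[X_1,X_2]$ with $X_1$ square, and the other rows as $X_3$.

Choose $k=\lfloor jp_2/\ell^C\rfloor$ so that $(\xi,w)$ fits into $X_2$. Unused entries of $X_2$ are appended to $w$ and enter only through $\frac12\|w\|^2$. Let

$$h^\circ(X')=\min_Z\Big\{\lambda\|Z\|_*+\tfrac14\|Z-X'\|^2\Big\},$$

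$$f(X)=\Psi(X_2)+\tfrac12\|X_1-4\lambda I\|^2+\tfrac12\|X_3\|^2-h^\circ(X').$$

The function $h^\circ$ is $\frac12$-smooth, and $0\le h^\circ\le r\|X'\|$. So (11) bounds the gap of $f$ by $\ell^Cr^2$.

Let $X$ be a valid output. Setting rows to zero cannot increase the nuclear norm. Pairing the subgradient in (1) with $X_3^+$ therefore gives $\|X_3^+\|\le2\varepsilon$. Set these rows to zero, and take one more proximal gradient step. Since $G$ is $3L$-Lipschitz, we reach a point within $13\varepsilon$ of $X$ at which $X_3=0$ and some $e\in\partial F$ has $\|e\|\le20L\varepsilon$.

At this point, let $D$ be the contribution of $h-h^\circ$ to the first $j$ rows of $e$. The gradient of $h^\circ$ replaces each singular value $\sigma_i$ of $X'$ by $\min\{\sigma_i/2,\lambda\}$. Hence $\|D\|^2$ is at most $\lambda^2$ times the number of singular values of $X'$ below $2\lambda$.

The singular values of $X'$ dominate those of $X_1$. By Mirsky's inequality, this number is at most $\|X_1-4\lambda I\|^2/(4\lambda^2)$. So $\|D\|\le\frac12\|X_1-4\lambda I\|$.

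The $X_1$ block of $e$ now gives $\|D\|\le\|e\|$. The $X_2$ block then gives $\|\nabla\Psi\|\le2\|e\|$. Thus (12) applies with $\mu=0$, and (9) gives $\tilde\Omega(N\min\{p_1,s\}p_2T)$. ∎

## Appendix H: Proof of the Lower Bound in Theorem 2

For the $\ell_1$ ball, $W_h^2=O(s\log(2p))$. It remains to prove the lower bound. The idea is that the multiplier of the constraint suppresses the unmatched cells, which allows $m$ to be as large as $cr^2$.

Use the scaling of Step 4 in Appendix G, under which $R=\sqrt{sT}\,\varepsilon/L$. Since $s\ge1$, increasing $C_3$ makes $R/r$ exceed any prescribed power of $\ell$. Take

$$M=r,\qquad m=\lfloor r^2/40000\rfloor,\qquad k=\lfloor(R/2000)^2\rfloor .$$

The functions $g_t$ of Step 2 are now $(C,r^2)$-regular. Form (10) once, using these $g_t$, the family $(Z_\kappa)$, $\eta=1$ and $U=\frac12\|\cdot\|^2$. The function $V_1$ is still $(C,Cr^2)$-regular. Clip and coil the clock as before, and let $f=\Psi$.

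This uses $O(km^2)+\ell^C\le sT^3$ coordinates. Unused coordinates are appended to $w$. The bounds (11) still hold, so Assumption 1 is satisfied. On the feasible set, $|\tau\langle\mathbf a_t,w^{[t]}\rangle|\le\tau R\le C$, and likewise for $\mathbf b_t$. So the saturation is inactive there, and $|g_t|\le2r$.

Consider a typical input and a point with $\operatorname{dist}(0,\partial F)\le2\varepsilon$. There are $\nu\ge0$ and $u\in\partial\|x\|_1$ such that

$$\|\nabla f(x)+\nu u\|\le2\varepsilon,\qquad \nu=0\ \text{ unless }\ \|x\|_1=R .$$

Pairing with $\xi$ and using (11) gives $\|\xi\|_1\le\ell^Cr\le R/2$.

Let $\operatorname{soft}_\nu$ denote soft thresholding at level $\nu$. Since $\|\nabla_wV\|\le1/2$, the equations for $w$ give

$$w=\operatorname{soft}_\nu(v+e),\qquad \|e\|\le1,\qquad v^i=\chi\,\tau\sum_{t:[t]=i}\psi(\theta/r-t)(\mathbf a_t+\mathbf b_t),$$

with $v=0$ on the unused coordinates. At most one index $t$ is active in each $v^i$. So the entries of $v$ lie in $[0,2\tau]$, and at most $16k$ of them exceed $\tau$.

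**The multiplier is not too large.** Suppose that $\nu\ge4\tau/3$. Using $(|e_j|-\tau/3)_+\le e_j^2/\tau$, we get

$$\|w\|_1\le16k\tau+1/\tau<R/2 .$$

The constraint is then slack, which forces $\nu=0$, a contradiction. Hence $\nu<4\tau/3\le C/R$.

It follows that $\|\nabla_\xi\Psi\|\le2\varepsilon+\nu\sqrt{\dim\xi}\le3\varepsilon$. Lemma 6 now gives $\chi=1$ and $|\partial_\theta V_0|\le1$. Since $|g_t|\le2r$, the first two hypotheses in property 2 of Lemma 5 hold.

**The multiplier is not too small.** Let $1\le t\le r$ and $|\theta/r-t|\le3$, so that $v^{[t]}=\tau(\mathbf a_t+\mathbf b_t)$. If $\nu\le2\tau/3$, the $2km$ coordinates in the support of $\mathbf a_t$ give

$$\|w\|_1\ge2km\tau/3-\sqrt{2km}\ge30m\sqrt k>R,$$

which is infeasible. Hence $2\tau/3<\nu<4\tau/3$.

**Decoding.** The vector $\operatorname{soft}_\nu(v^{[t]})$ is at least $2\tau/3$ on the matches and at most $\tau/3$ elsewhere. Its image under $\mathcal T$ therefore lies in $Y_{\kappa_t}$. Since $w^{[t]}$ is within distance 1 of this vector, $w^{[t]}\in Z_{\kappa_t}$.

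Lemma 5 now shows that $y\in Z'_{\kappa_1+\dots+\kappa_M}$. By (1), every valid output determines the sum. Finally, (9) gives

$$\operatorname{Bits}(h)=\tilde\Omega(NMkm)=\tilde\Omega\big(N\cdot T^{1/2}\cdot sT\cdot T\big)=\tilde\Omega(NsT^{5/2}).\qquad∎$$
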